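# Networked pointing without positions or messages: Almost sure global convergence on rigid networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary agents in 3-D space must point at a stationary target that at least two of them can see. Each agent observes the headings and directions of its neighbors in an undirected graph, and no two neighbors are collinear with the target. No positions, ranges, common frame or messages are available. Such a network can have ghosts, which are wrong configurations that pass every local test. We construct a memoryless law under which a weighted true pointing error never increases. With a suitably vanishing random dither, it converges almost surely from every initial condition, at every infinitesimally rigid layout. Rigidity is necessary even for local exponential stability of a smooth memoryless law on an open set of layouts. We also give a seven-agent rigid network on which no smooth deterministic memoryless law with regular linearization is almost globally convergent for all generic layouts.

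*Keywords:* Networked control, target pointing, rigidity, global convergence.

## 1. INTRODUCTION

Optical terminals and telescopes that work as an array must aim at one point, often when only a few of them can see it. Existing solutions of this target-pointing consensus problem either prescribe geometric information or reconstruct it. Zhang et al. (2014) place the agents on a line. Trinh et al. (2018) allow arbitrary planar positions but give the followers desired relative angles, and they leave general graphs open because of undesired equilibria. Trinh et al. (2020) localize the network from bearings. Li et al. (2025), the starting point of this paper, need only two sensing agents and no special formation. In exchange, every agent knows its position in a common frame and transmits an estimate of the target.

We ask whether localization can be dropped altogether. An agent that sees the direction and heading of a neighbor can test whether their lines of sight are coplanar. This is the epipolar constraint of Longuet-Higgins (1981). Raz (2016) related pairwise intersections of lines to Laman graphs, which suggests the right local condition.

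The main difficulty is global. A rigid network can have *ghosts*, in which every test is passed although some lines of sight miss the target. A ghost is a global minimizer of the sum of squared residuals, so minimizing that sum does not solve the problem. Noise that switches off only at the goal, as in Elamvazhuthi (2026), is not available either, since a ghost can look like the goal to every agent. The contributions are as follows:

- We give a pointing law that dissipates the range-weighted *true* pointing error on every undirected graph, although no agent can evaluate this error.

- We prove that the dithered law converges almost surely from every initial condition at every infinitesimally rigid layout, and we bound its mean-square error (Theorem 1). The condition needed for local exponential stability is thus sufficient for global convergence. A planar version uses two-hop headings and relative positions (Corollary 1).

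- We prove that no smooth deterministic memoryless law does the same, even for almost all initial conditions, if its linearization is regular in the sense of Section 3.3 (Theorem 2).

Range-weighted bearing errors were used as Lyapunov functions in formation control by Zhao et al. (2019). The idea of unfolding a singular configuration to obstruct global stabilization comes from Belabbas (2011). Our final supermartingale step follows Robbins and Siegmund (1971).

## 2. PROBLEM FORMULATION

Agent $i\in\{1,\dots,n\}$ has a fixed position $p_i\in\mathbb R^3$ and a heading $h_i\in S^2$. The target is at $q_0\neq p_i$, and $\ell=(p_1,\dots,p_n,q_0)$ is called the *layout*. The graph $\mathcal G$ is undirected, with edge set $\mathcal E$ and neighbor sets $N_i$. Put

$$r_i=q_0-p_i,\quad \rho_i=\|r_i\|,\quad z_i=r_i/\rho_i,\quad M_{h_i}=I-h_ih_i^T,$$

and, for $ij\in\mathcal E$, put $d_{ij}=\|p_j-p_i\|$ and $g_{ij}=(p_j-p_i)/d_{ij}$. The desired configuration is $h=z$. For planar vectors we write $a\wedge u=a^1u^2-a^2u^1$.

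There are two types of agents. Sensing agents (SAs, $b_i=1$) measure $z_i$, and non-sensing agents (NSAs, $b_i=0$) do not. The observation of agent $i$ is

$$o_i=\big(h_i,\ (h_j,g_{ij})_{j\in N_i},\ b_iz_i\big).$$

A *static law* has the form $\dot h_i=f_i(o_i)$ with $f_i\perp h_i$. The following assumption is in force throughout.

**Assumption 1.** There are at least two SAs, and no two neighbors are collinear with the target.

The residual of an edge is

$$e_{ij}=(h_i\times h_j)^Tg_{ij}=e_{ji}.$$

It vanishes exactly when the two lines of sight are coplanar. A configuration is *consistent* if all residuals vanish and $h_i=z_i$ for all SAs. A *ghost* is a consistent configuration in which some line of sight misses $q_0$.

Near $z$ we use coordinates $v_i\perp r_i$, defined by $h_i=(r_i+v_i)/\|r_i+v_i\|$. Since $d_{ij}g_{ij}=r_i-r_j$ and

$$\det(r_i+v_i,\,r_j+v_j,\,r_i-r_j)=-\det(r_i+v_i,\,r_j+v_j,\,v_i-v_j),$$

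we have

$$d_{ij}e_{ij}=-(z_i\times z_j)^T(v_i-v_j)+O(\|v\|^2).\tag{1}$$

The displacements that are consistent to first order form the space

$$\mathcal F=\{v:\ (z_i\times z_j)^T(v_i-v_j)=0\ \text{for } ij\in\mathcal E,\ \ b_iv_i=0\ \text{for all } i\}.$$

**Assumption 2.** The layout is *(infinitesimally) rigid*, that is, $\mathcal F=\{0\}$.

**Problem 1.** Under Assumptions 1–2, design a memoryless law, possibly randomized, that uses only $o_i$ in each agent's own frame and drives $h$ to $z$ from every initial condition.

## 3. MAIN RESULTS

### 3.1 Dithered Pointing Controller

Define

$$f_i=\sum_{j\in N_i}e_{ij}\,(h_i\times h_j)+b_iM_{h_i}z_i.\tag{2}$$

The controller is the Stratonovich equation

$$dh_i=f_i\,dt+\sigma_i(t)\,M_{h_i}\circ dB_i,\tag{3}$$

where the $B_i$ are independent standard Brownian motions. Its three terms have the following roles:

- **Exchange term.** When the lines of sight of $i$ and $j$ are skew, $e_{ij}(h_i\times h_j)$ points along the shortest segment from line $i$ to line $j$. Agent $j$ applies exactly the opposite vector.

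- **Sensing term.** Each SA turns toward the target.

- **Dither term.** Each heading performs a small Brownian motion on the sphere.

The law is invariant under rotations, so each agent can run it in its own frame. The amplitudes are deterministic and piecewise continuous. They need not agree: we only require

$$\sigma(t)\le\sigma_i(t)\le\kappa\,\sigma(t),\qquad 0\le\sigma(t)\le1,\tag{4}$$

for some piecewise continuous $\sigma$ and some constant $\kappa\geq1$.

### 3.2 Rigidity and Stability Analysis

We first explain Assumption 2. Let $\mathcal G^+$ be $\mathcal G$ with all pairs of SAs joined. A *Laman graph* on $n$ vertices has $2n-3$ edges, with at most $2k-3$ edges on any $k\ge2$ vertices. A generic planar bar framework is infinitesimally rigid exactly when its graph contains a spanning Laman graph (Laman, 1970).

**Lemma 1.** If $\mathcal G^+$ contains a spanning Laman graph, the rigid layouts form an open set of full measure. Otherwise no layout is rigid.

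*Proof.* Choose axes in which every $r_i$ is a multiple of a vector $(a_i,1)$ with $a_i\in\mathbb R^2$. Adding a multiple of $r_i$ to $v_i$ does not affect the edge equations, so we may represent $v_i$ by a horizontal vector $(u_i,0)$. The equations of $\mathcal F$ become

$$(a_i-a_j)\wedge(u_i-u_j)=0,\qquad b_iu_i=0.$$

After each $u_i$ is turned by a right angle, these describe the infinitesimal motions of the bar framework $(\mathcal G,a)$ with the SAs pinned.

For generic $a$, a motion of $(\mathcal G^+,a)$ is trivial on the clique of SAs. It is therefore the sum of a trivial motion and a pinned motion, uniquely because there are at least two SAs. Hence $\mathcal F=\{0\}$ exactly when $(\mathcal G^+,a)$ is infinitesimally rigid. Finally, the rank of the equations attains its maximum outside a proper algebraic set. ∎

With two SAs, $2n-4$ well-placed edges therefore suffice generically, and fewer never do.

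**Lemma 2.** Consider any $C^1$ static law $f$ for which $z$ is an equilibrium at all layouts near a layout $\ell_0$.

(a) For $(\ell,h)$ near $(\ell_0,z(\ell_0))$, every consistent configuration $h$ is an equilibrium.

(b) At $\ell_0$, the Jacobian of $f$ at $z$ vanishes on $\mathcal F$. In particular, exponential stability requires Assumption 2.

*Proof.* Fix $i$ and suppose that

$$e_{ij}=0\quad(j\in N_i),\qquad b_i(h_i-z_i)=0.\tag{5}$$

For $j\in N_i$, the vectors $g_{ij}$ and $h_j$ are independent by Assumption 1, and $h_i$ lies in their span. Thus $\rho_ih_i=d_j'g_{ij}+\rho_j'h_j$, with $(d_j',\rho_j')$ close to $(d_{ij},\rho_j)$.

Move the target to $p_i+\rho_ih_i$ and each neighbor $j$ to $p_i+d_j'g_{ij}$. The new layout is near $\ell_0$, and in its desired configuration agent $i$ observes exactly $o_i$. Hence $f_i(o_i)=0$, which proves (a).

By (1), the equations (5) have independent differentials at $z$, since the edge $ij$ is the only one involving $v_j$. They define a manifold on which $f_i=0$ and whose tangent space at $z$ contains $\mathcal F$. This proves (b). ∎

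For the rest of this subsection, $f$ is the law (2). The true pointing error is measured by

$$V(h)=\sum_i(\rho_i-r_i^Th_i)=\tfrac12\sum_i\rho_i\|h_i-z_i\|^2 .$$

Its critical points are the $2^n$ configurations $(\pm z_1,\dots,\pm z_n)$. Its Hessian is positive definite at $z$ and at none of the others.

**Lemma 3.** For every graph, layout and configuration, $f\cdot\nabla V=-D$, where

$$D=\sum_{ij\in\mathcal E}d_{ij}e_{ij}^2+\sum_ib_i\rho_i\|M_{h_i}z_i\|^2.\tag{6}$$

At each critical point of $V$ we have $f=0$. Under Assumption 2, the Hessian of $D$ at each such point is positive definite, and $z$ is exponentially stable for $\dot h=f$.

*Proof.* We have $f\cdot\nabla V=-\sum_ir_i^Tf_i$. The two ends of an edge apply opposite vectors, so the edge contributes

$$-e_{ij}(h_i\times h_j)^T(r_i-r_j)=-e_{ij}(h_i\times h_j)^T(p_j-p_i)=-d_{ij}e_{ij}^2 .$$

The unknown target has cancelled. An SA contributes $-\rho_i\|M_{h_i}z_i\|^2$ in addition, and (6) follows.

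Both $f$ and $D$ vanish at $z$ and are unchanged when any $h_i$ is replaced by $-h_i$. It is therefore enough to work at $z$. By (1), the quadratic part of $D$ there is

$$v^TKv=\sum_{ij\in\mathcal E}\frac{\big((z_i\times z_j)^T(v_i-v_j)\big)^2}{d_{ij}}+\sum_i\frac{b_i\|v_i\|^2}{\rho_i},$$

where $K=K^T\succeq0$ and $\ker K=\mathcal F$. Substituting (1) into (2) gives the linearization

$$\dot v_i=-\rho_i(Kv)_i.\tag{7}$$

If $\mathcal F=\{0\}$, then $K\succ0$ and (7) is exponentially stable. ∎

Ghosts are still equilibria, and we assume nothing about their number or dimension. However, a ghost is not a critical point of $V$, so arbitrarily near it there are points from which the drift can never return to it. The next lemma uses this to treat all ghosts at once.

The generator of (3) is

$$\mathcal L=f\cdot\nabla+\sigma^2\mathcal A,\qquad \mathcal A=\tfrac12\sum_i\tau_i\Delta_i,\qquad \tau_i\in[1,\kappa^2],$$

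where $\Delta_i$ is the Laplacian of the $i$-th sphere. Below, $c$ and $C$ denote positive constants that do not depend on $h$, $\sigma$ or $\tau$.

**Lemma 4.** Let $f$ be any smooth vector field on $(S^2)^n$, or on $(S^1)^n$ for a planar layout, with $D:=-f\cdot\nabla V\ge0$. Suppose that at every critical point of $V$, the field $f$ vanishes and $D$ has a positive definite Hessian. Then there is a smooth function $U\geq0$, vanishing only at $z$, such that $U+\|\nabla U\|\le CV$ and

$$\mathcal LU\le-c\,\sigma^2V+C\sigma^4\tag{8}$$

for all $h$, all $\sigma\ge0$ and all $\tau\in[1,\kappa^2]^n$.

*Proof.* **Step 1: reshaping $V$ at its other critical points.** Let $h^*\ne z$ be a critical point, and take a chart $\xi$ centered there. Let $J$ be the Jacobian of $f$ and $H$ the Hessian of $V$ at $\xi=0$. The hypothesis on $D$ says that $HJ+J^TH\prec0$. If $J$ were Hurwitz, Lyapunov's theorem would give $H\succ0$, which is false. So $l^TJ=\lambda l^T$ for some complex $l\neq0$ with $\operatorname{Re}\lambda\ge0$.

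The form $Q(\xi)=|l^T\xi|^2$ is nonzero and positive semidefinite. It satisfies

$$f\cdot\nabla Q\ge-C\|\xi\|^3,\qquad \mathcal AQ(h^*)\ge\tfrac12\sum_i\Delta_iQ(h^*)>0 .$$

Fix $\Lambda>0$ so large that $\mathcal A(V-\Lambda Q)(h^*)\le-2$ for all $\tau$.

Given $\delta,\eta>0$, take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|s\chi'(s)|\le\eta$. Such a function exists because $\int_0^\delta ds/s=\infty$. Put

$$W=V-\Lambda\,\chi(\|\xi\|)\,Q(\xi).$$

For small $\delta$ and $\|\xi\|\le\delta$,

$$f\cdot\nabla W\le-c\|\xi\|^2+C\Lambda(\delta+\eta)\|\xi\|^2 .$$

Choose $\delta$ and $\eta$ so small that the right side is negative for $\xi\ne0$ and that $W>0$ on this ball. Then $h^*$ is the only critical point of $W$ in the ball.

Do this in disjoint balls around all critical points other than $z$, with $W=V$ elsewhere. The resulting smooth function has these properties:

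- $W=V$ near $z$, and $W>0$ except at $z$.
- $f\cdot\nabla W\le0$ everywhere.
- $\mathcal AW\le-2$ at every critical point of $W$ other than $z$.

**Step 2: a concave change of scale.** Choose $\theta>0$ so that $W=V$ and $D\ge cV$ on $\{W\le2\theta\}$. In the compact set $\{W\ge2\theta\}$ we have $\mathcal AW\le-1$ on a neighborhood of the critical points. Outside that neighborhood, $\|\nabla W\|$ is bounded below and $\mathcal AW$ is bounded above. Hence, for a large constant $N$ and all $\tau$,

$$\mathcal AW-\tfrac N2\|\nabla W\|^2\le-1\quad\text{on }\{W\ge2\theta\}.\tag{9}$$

Take a smooth $\Phi$ with $\Phi(s)=s^2$ for $s\le\theta$, $\Phi'(s)>0$ for $s>0$, and $\Phi'(s)=e^{-Ns}$ for $s\ge2\theta$. Set $U=\Phi(W)$. Since $U=V^2$ near $z$, compactness gives $U+\|\nabla U\|\le CV$. Also,

$$\mathcal LU=\Phi'(W)\,f\cdot\nabla W+\sigma^2\Big(\Phi'(W)\mathcal AW+\tfrac12\Phi''(W)\sum_i\tau_i\|\nabla_iW\|^2\Big).$$

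**Step 3: the estimate.** On $\{W\ge2\theta\}$ we have $\Phi''=-N\Phi'$, so (9) gives

$$\mathcal LU\le-\sigma^2e^{-N\max W}\le-c\sigma^2V.$$

On $\{W\le2\theta\}$ we have $cV\le\Phi'(V)\le CV$, $|\Phi''(V)|\le C$ and $\|\nabla V\|^2\le CV$. So there are constants $c_1,C_1>0$ with

$$\mathcal LU\le-c_1V^2+C_1\sigma^2V\le-\sigma^2V+\frac{(C_1+1)^2}{4c_1}\,\sigma^4 .$$

The two bounds give (8). ∎

**Theorem 1.** Suppose that Assumptions 1–2 hold. Under the strategy (2)–(4), the following statements hold for every initial condition.

(a) If $\int_0^\infty\sigma^2dt=\infty$ and $\int_0^\infty\sigma^4dt<\infty$, then $h(t)\to z$ almost surely.

(b) If $\sigma(t)^2=(1+t)^{-\gamma}$ with $0<\gamma<1$, then $\mathbb E\|h(t)-z\|^2\le C(1+t)^{-\gamma}$.

(c) If $\sigma\in(0,1]$ is constant, then $\mathbb E\|h(t)-z\|^2\le C\big(\sigma^2+e^{-c\sigma^2t}\big)$.

The constants depend only on the graph, the layout, $\kappa$ and, in (b), $\gamma$.

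*Proof.* By Lemma 3, Lemma 4 applies. The state space is compact, so the local martingales in Itô's formula are martingales.

(a) By (8), both

$$Y_t=U(h(t))+C\int_t^\infty\sigma^4ds\qquad\text{and}\qquad Y_t+c\int_0^t\sigma^2V\,ds$$

are nonnegative supermartingales, so both converge almost surely to finite limits. Hence $U(h(t))$ converges and $\int_0^\infty\sigma^2V\,dt<\infty$. Since $\int_0^\infty\sigma^2dt=\infty$, we get $\liminf V=0$. Because $U\le CV$, the limit of $U$ is zero, and so $h(t)\to z$.

(b), (c) We have $D\ge cV$ near $z$, and $U$ is bounded below elsewhere. Thus $D\ge c'V-CU$ everywhere, for some $c'>0$. Write $\bar U$ and $\bar V$ for the expectations at time $t$. From (8), $U\le CV$ and $\mathcal LV\le-D+C\sigma^2$, we obtain for almost every $t$

$$\dot{\bar U}\le-c\sigma^2\bar U+C\sigma^4,\qquad \dot{\bar V}\le-c'\bar V+C\bar U+C\sigma^2.\tag{10}$$

In case (b), $(\sigma^2)'=o(\sigma^4)$. A large multiple of $\sigma^2$ is therefore a supersolution of the first inequality for large $t$, so $\bar U\le C\sigma^2$. The same comparison in the second inequality gives $\bar V\le C\sigma^2$.

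In case (c), decrease $c$ so that $c\le c'/2$. Integrating the two inequalities in turn bounds $\bar U$, and then $\bar V$, by $C(\sigma^2+e^{-c\sigma^2t})$. Finally, $\|h-z\|^2\le 2V/\min_i\rho_i$. ∎

The single schedule $\sigma_i(t)^2=(1+t)^{-3/4}$ thus solves Problem 1 for all rigid layouts, with no tuning.

**Remark 1.** Since $\|\nabla U\|\le CV$, an additional adapted tangent drift of norm at most $\varepsilon\sigma(t)^2$ preserves (8) and (10) when $\varepsilon$ is small. Theorem 1 therefore tolerates measurement errors and gain mismatches of this size.

### 3.3 An Obstruction for Deterministic Laws

Call a smooth static law *regular* if it has two properties at every layout:

- The configuration $z$ is an equilibrium.
- Apart from the $\dim\mathcal F$ zero eigenvalues forced by Lemma 2, all eigenvalues of the Jacobian at $z$ have negative real part.

Law (2) is regular by (7), and so is gradient descent on $D$. A regular law may differ from agent to agent and may use the whole graph and a common frame.

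Consider seven agents, of which 1 and 2 are SAs. Join each of $1,6,7$ to each of $3,4,5$, and join $2$ to $6$. Call this graph $\mathcal G_7$. Let

$$q_0=0,\qquad p_1=(1,0,0),\qquad p_2=(0,1,0),\qquad p_i=(a_i,1)/\zeta_i\quad(i\ge3).$$

Take $a_6=(0,0)$, $a_7=(1,0)$ and $\zeta_6=\zeta_7=7$. For $k=3,4,5$, take $a_k=(\beta_k/\alpha_k,\,-\beta_k)$ and $\zeta_k=7+\beta_k\omega_k/\alpha_k$, with the following values:

| $k$ | $\beta_k$ | $\alpha_k$ | $\omega_k$ |
|---|---|---|---|
| 3 | 2 | $1$ | $1$ |
| 4 | 3 | $1+2\varepsilon^2$ | $-3\varepsilon$ |
| 5 | 6 | $1$ | $-1$ |

For small $\varepsilon\ge0$ this defines a layout $\ell_\varepsilon$ satisfying Assumption 1. For $i\ge3$, let $(u_i,0)$ be the point where line of sight $i$ meets the horizontal plane through the target. Let $y$ be the second coordinate of $u_6$. It is a function of $h_6$ that does not depend on $\varepsilon$.

**Lemma 5.** At $\ell_0$, the space $\mathcal F$ is one-dimensional, and $dy\ne0$ on it. For small $\varepsilon>0$, the layout $\ell_\varepsilon$ is rigid and has two ghosts within $O(\varepsilon)$ of $z$, with $y=\varepsilon$ and $y=2\varepsilon$. Both are nonsingular solutions of the consistency equations.

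*Proof.* There are 14 equations in 14 unknowns. Four of them say $h_1=z_1$ and $h_2=z_2$, so these two lines of sight are the horizontal coordinate axes. The four edges at the SAs then say $u_k=(x_k,0)$ for $k=3,4,5$, and $u_6=(0,y)$.

For $i\geq3$, line $i$ joins the points with homogeneous coordinates $(a_i,1,\zeta_i)$ and $(u_i,0,1)$. Taking the determinant of four such points shows that, up to a nonvanishing factor, the residual between two NSAs is

$$(a_i-a_j)\wedge(u_i-u_j)+(\zeta_i-\zeta_j)\,u_i\wedge u_j .$$

Put $m_k=\alpha_k+\omega_ky$ and $u_7=(X,Y)$. The edge from $k$ to $6$ gives $x_k=y/m_k$. The edge from $k$ to $7$ then gives

$$X=\frac{Y}{\beta_k}+\frac{y-Y}{m_k},\qquad k=3,4,5.\tag{11}$$

The equations for $k=3$ and $k=5$ determine $X$ and give

$$y-Y=\frac{y(1-y^2)}{1+6y-y^2}.$$

Each elimination so far is nonsingular near the origin. Thirteen equations thus define a smooth curve with parameter $y$.

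Now combine the equations (11) with weights $1,-2,1$. Since $\frac12-\frac23+\frac16=0$, the last equation becomes

$$(y-Y)\Big(\frac{2}{1-y^2}-\frac2{m_4}\Big)=\frac{2\,y\,(y-\varepsilon)(y-2\varepsilon)}{(1+6y-y^2)\,m_4}=0 .$$

For $\varepsilon=0$ its derivative at $y=0$ vanishes, so $\mathcal F$ is the tangent line of the curve. For small $\varepsilon>0$ it has three simple roots, and $y=0$ is the configuration $z$. ∎

**Theorem 2.** For every regular static law on $\mathcal G_7$, there is a nonempty open set of rigid layouts at each of which a nonempty open set of initial headings fails to converge to $z$.

*Proof.* We use regularity only at and near $\ell_0$. By Lemma 5, $y$ can be completed to coordinates $(y,w)\in\mathbb R\times\mathbb R^{13}$, centered at $z(\ell_0)$, with $\mathcal F$ tangent to $\{w=0\}$. By Lemma 2 and regularity, the Jacobian at $\ell_0$ has the form $\begin{bmatrix}0&*\\0&A\end{bmatrix}$ with $A$ Hurwitz.

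Adjoin the equation $\dot\ell=0$. The center manifold theorem (Carr, 1981) gives a locally invariant $C^2$ manifold tangent to the generalized eigenspace of the eigenvalues with zero real part. Here it is a graph $w=\psi(y,\ell)$, with $\partial_y\psi(0,\ell_0)=0$.

Replace $w$ by $w-\psi(y,\ell)$. Then $\dot w=\tilde A(y,w,\ell)\,w$, where $\tilde A$ is continuous and equals $A$ at $(0,0,\ell_0)$. Let $\varphi(y,\ell)$ be the value of $\dot y$ at $w=0$, so that $\partial_y\varphi(0,\ell_0)=0$. For a suitable quadratic norm and some $\lambda,C>0$, we have on a neighborhood of $(0,0,\ell_0)$

$$\tfrac{d}{dt}\|w\|\le-\lambda\|w\|,\qquad |\dot y-\varphi(y,\ell)|\le C\|w\|,\qquad|\partial_y\varphi|\le\lambda/2.\tag{12}$$

Fix a small $\varepsilon>0$. By Lemma 5 and the implicit function theorem, every layout $\ell$ close enough to $\ell_\varepsilon$ is rigid and has two ghosts in this neighborhood, with coordinates $y(z)<y_1<y_2$. They are equilibria by Lemma 2. By (12) they lie on $\{w=0\}$, so $\varphi(y_1,\ell)=\varphi(y_2,\ell)=0$.

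With $R=2C/\lambda$, consider the nonempty open set

$$\Omega=\{(y,w):\ y_1+R\|w\|<y<y_2-R\|w\|\}.$$

For small $\varepsilon$, (12) holds on its closure. On $\Omega$, the function $G=y-y_1-R\|w\|$ satisfies

$$\dot G\ge-\tfrac\lambda2(y-y_1)-C\|w\|+R\lambda\|w\|=-\tfrac\lambda2G .$$

The same inequality holds for $y_2-y-R\|w\|$. Both functions therefore stay positive, and $\Omega$ is forward invariant. Its closure does not contain $z$, because $y(z)<y_1$. ∎

**Remark 2.** Regularity is a real restriction, since it concerns the non-rigid layout $\ell_0$. Theorem 2 makes no claim about nonsmooth or time-varying laws, or about laws with additional critical modes at $\ell_0$.

### 3.4 Planar Networks

In the plane, which is the setting of Li et al. (2025), any two lines are coplanar, so we use triples instead of edges. Let $\mathcal T$ consist of the vertex sets of the two-edge paths of $\mathcal G$. For $T=\{i,j,k\}\in\mathcal T$, fix a cyclic order and put $s_{T,i}=h_j\wedge h_k$, and cyclically. Since $\sum_{l\in T}s_{T,l}h_l=0$, the residual

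$$e_T=\sum_{l\in T}s_{T,l}\;h_l\wedge(x-p_l)$$

does not depend on $x\in\mathbb R^2$. Taking $x=p_i$, agent $i$ computes it from headings and relative positions within two hops. Define $h_i^\perp$ by $(h_i^\perp)^Tx=h_i\wedge x$, and replace (2) by

$$f_i=\sum_{T\ni i}e_T\,s_{T,i}\,h_i^\perp+b_iM_{h_i}z_i.\tag{13}$$

**Corollary 1.** Consider a planar layout with $n\ge3$ agents and at least two SAs. Suppose that $\mathcal G$ is connected and no two agents are collinear with the target. Then statements (a)–(c) of Theorem 1 hold for the strategy (3), (4), (13).

*Proof.* Taking $x=q_0$ in $e_T$ gives

$$D=-f\cdot\nabla V=\sum_Te_T^2+\sum_ib_i\rho_i\|M_{h_i}z_i\|^2.$$

Again $f$ and $D$ vanish at $z$ and are unchanged by sign changes of the headings. It remains to check the Hessian of $D$ at $z$.

A null vector $v$ satisfies $b_iv_i=0$ and $\sum_{l\in T}s_{T,l}(z)\,(z_l\wedge v_l)=0$ for every $T$. The $z_l$ are pairwise independent, so the second condition holds exactly when there is a point $x_T$ with $z_l\wedge v_l=z_l\wedge x_T$ for all $l\in T$. Any two members of $T$ determine $x_T$. Since $\mathcal G$ is connected, all the $x_T$ coincide. Two SAs force the common value to be zero, so $v=0$. Lemma 4 and the proof of Theorem 1 now apply. ∎

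## 4. Example and CONCLUSIONS

The network $\mathcal G_7$ allows an exact comparison of three strategies at the rigid layouts $\ell_\varepsilon$ with small $\varepsilon>0$. First, a regular deterministic law, including (2) without dither, is trapped in the open set $\Omega$.

Second, adding the dither to the gradient law $\dot h=-\nabla D$ does not give the guarantee of Theorem 1. Each ghost of Lemma 5 is a nondegenerate zero of $D$. Near it, the generator of that law satisfies $\mathcal L(D^2)\le-cD^2+C\sigma^2D\le C'\sigma^4$. By optional stopping, a trajectory that starts at the ghost leaves a small fixed neighborhood with probability at most $C''\int_0^\infty\sigma^4dt$. This can be arbitrarily small while $\int_0^\infty\sigma^2dt=\infty$. Third, for every such schedule, the strategy (2)–(4) reaches the target almost surely.

In conclusion, an undirected spatial network at a rigid layout can point at a stationary target from every initial condition without positions, ranges, a common frame or messages. Equal and opposite heading corrections make the true error monotone, and a vanishing dither then carries the network past every ghost. The constants in Theorem 1 come from compactness and may grow rapidly with $n$. Bounds polynomial in $n$, directed graphs and moving targets are not treated here.

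## REFERENCES

Belabbas, M.-A. (2011). Singularities and global stability of decentralized formations in the plane. arXiv:1112.0253.

Carr, J. (1981). *Applications of Centre Manifold Theory*. Springer.

Elamvazhuthi, K. (2026). Noise-induced navigation in non-convex domains and compact manifolds. arXiv:2610.10949.

Laman, G. (1970). On graphs and rigidity of plane skeletal structures. *Journal of Engineering Mathematics*, 4, 331–340.

Li, S., Zhu, B., Zhou, Y., Ma, J., Yang, B., and He, F. (2025). Networked pointing system: Bearing-only target localization and pointing control. arXiv:2506.18460.

Longuet-Higgins, H.C. (1981). A computer algorithm for reconstructing a scene from two projections. *Nature*, 293, 133–135.

Raz, O.E. (2016). Configurations of lines in space and combinatorial rigidity. arXiv:1607.04083.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

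Trinh, M.H., Zelazo, D., Tran, Q.V., and Ahn, H.-S. (2018). Pointing consensus for rooted out-branching graphs. *American Control Conference*, 3648–3653.

Trinh, M.H., Zelazo, D., and Ahn, H.-S. (2020). Pointing consensus and bearing-based solutions to the Fermat–Weber location problem. *IEEE Transactions on Automatic Control*, 65(6), 2339–2354.

Zhang, F., Ramazi, P., and Cao, M. (2014). Distributed concurrent targeting for linear arrays of point sources. *IFAC Proceedings Volumes*, 47(3), 8323–8328.

Zhao, S., Li, Z., and Ding, Z. (2019). Bearing-only formation tracking control of multiagent systems. *IEEE Transactions on Automatic Control*, 64(11), 4541–4554.
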